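\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Tolerant Quantum Junta Testing\\ by Discarding a Few Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum $k$-junta is a unitary that acts on only $k$ of its $n$ qubits.
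Chen, Li and Luo proved that, for every $\rho\in(0,1)$, unitaries
$\frac{\sqrt\rho}{8}\epsilon$-close to a quantum $k$-junta can be told from
those $\epsilon$-far from all quantum $k$-juntas with
$O\bigl(\frac{k\log k}{\epsilon^2\rho(1-\rho)^k}\bigr)$ queries. We give a
short, self-contained proof of a stronger statement. The tester draws
$\lceil 8k/\epsilon^2\rceil$ Pauli samples, and accepts if all but at most $k$
of them are supported on one set of at most $k$ qubits. This works for all
$\rho$ at once. The proof has no step that reduces the number of qubits, and
its only tail bound is Markov's inequality. Like the original, the tester is
non-adaptive and never queries the inverse of the unitary.
\end{abstract}

\section{Introduction}

Learning an unknown $n$-qubit unitary takes a number of queries exponential
in $n$. A structural question, such as whether the unitary acts on only a few
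qubits, can often be answered at a cost that does not depend on $n$ at all.
Such questions are the subject of quantum property testing \cite{MdW16}.

\paragraph{Property Testing}
An object is \emph{$\epsilon$-close} to a property if it is within distance
$\epsilon$ of some object with the property, and \emph{$\epsilon$-far}
otherwise. A standard tester is allowed to reject an object that misses the
property by an arbitrarily small amount, for example because of noise. The
tolerant model of Parnas, Ron and Rubinfeld \cite{PRR06} rules this out.

\begin{definition}[Tolerant tester]
Let $0<\epsilon_1<\epsilon_2<1$. An $(\epsilon_1,\epsilon_2)$ tolerant tester
for a property accepts every $\epsilon_1$-close input, and rejects every
$\epsilon_2$-far input, each with probability at least $2/3$.
\end{definition}

\subsection{Our result}

Our input is an $n$-qubit unitary $U$, given as an oracle, and the property is
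being a quantum $k$-junta, where $1\le k\le n$. Juntas and the distance between
unitaries are defined in Section~\ref{sec:unitary}. Answering a question from
\cite{CNY23}, Chen, Li and Luo proved the following.

\begin{theorem}[{\cite[Theorem 1.3]{CLL24}}]\label{thm:CLL}
For all $\epsilon,\rho\in(0,1)$ and $k\ge1$, quantum $k$-juntas have a
$\bigl(\frac{\sqrt\rho}{8}\epsilon,\epsilon\bigr)$ tolerant tester that makes
$O\bigl(\frac{k\log k}{\epsilon^2\rho(1-\rho)^k}\bigr)$
queries.\footnote{As usual, $\log k$ is read as $1$ when $k=1$.}
\end{theorem}

Their tester is non-adaptive and does not query $U^\dagger$. We prove the
theorem in a stronger form that keeps both features.

\begin{theorem}\label{thm:main}
For all $\epsilon\in(0,1)$ and $k\ge1$, quantum $k$-juntas have an
$(\epsilon/8,\epsilon)$ tolerant tester that makes
$\lceil 8k/\epsilon^2\rceil$ non-adaptive queries to $U$ and none to
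$U^\dagger$.
\end{theorem}

We make three remarks.

(i) Theorem~\ref{thm:main} implies Theorem~\ref{thm:CLL} for every choice of
parameters, because
\[
\frac{\sqrt\rho}{8}\,\epsilon\le\frac{\epsilon}{8}
\qquad\text{and}\qquad
\Bigl\lceil\frac{8k}{\epsilon^2}\Bigr\rceil
\le\frac{9k}{\epsilon^2\rho(1-\rho)^k}.
\]

(ii) The proof consists of Lemma~\ref{lem:distance}, Lemma~\ref{lem:cover} and
the two estimates in Section~\ref{sec:proof}. It relies only on textbook linear
algebra and Markov's inequality.

(iii) Without $U^\dagger$, even standard testing needs
$\Omega(k/(\epsilon^2\log k))$ queries when $k$ is large, $n\ge2k$ and
$2^{-k/16}\le\epsilon\le1/16$ \cite[Theorem 1.3]{BGY26}. In that model and
range, our query count is within a factor $O(\log k)$ of optimal.

\subsection{Technique Overview}

\begin{enumerate}
\item[(i)] \textbf{From a unitary to random sets.}
One query to $U$ yields a random set $A$ of qubits, the support of a Pauli
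sample. For every set $T$, the probability that $A\not\subseteq T$ is within a
factor $2$ of the squared distance from $U$ to the juntas on $T$. This step is
known \cite{Wan11,CLL24}, and we include its proof.

\item[(ii)] \textbf{Letting the samples generate the candidates.}
The natural test looks for $k$ qubits that contain nearly all the samples. The
difficulty is soundness, since a union bound over the $\binom nk$ choices
costs a factor $\log n$. The proofs in \cite{CLL24,BLY26} therefore begin by
reducing $n$ to $\mathrm{poly}(k)$. We instead start from one candidate, the
empty set, with weight $1$. A candidate that fails to contain the next sample
splits in two. One copy ignores the sample, the other absorbs it, and each gets
a quarter of the weight. If $U$ is far from the $k$-juntas, the expected total
weight decays geometrically. If the test accepts, some candidate has split at
most $2k$ times, so the total weight is at least $16^{-k}$.
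\end{enumerate}

\subsection{Related Work}

Table~\ref{tab:compare} compares our proof with the two closest ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
 & $\epsilon_2/\epsilon_1$ & Queries & Steps of the proof\\
\midrule
\cite{CLL24} & $8/\sqrt\rho$ &
$O\bigl(\frac{k\log k}{\epsilon_2^2\rho(1-\rho)^k}\bigr)$ &
Random partition; measure of intersecting families; $\rho$-biased subsets;
Baranyai's theorem; Chernoff and union bounds\\
\cite{BLY26} & $>2\sqrt2$ & $O(k\log k)$, constant $\epsilon_1,\epsilon_2$ &
Extract influential qubits; show the others can be dropped; estimate an
influence for every $k$-subset of the extracted qubits\\
Theorem~\ref{thm:main} & $8$ & $\lceil 8k/\epsilon_2^2\rceil$ &
One weight argument; Markov's inequality\\
\bottomrule
\end{tabularx}
\caption{Tolerant testers for quantum $k$-juntas. All three proofs also use
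Bell-basis measurements and a comparison of distance with influence.}
\label{tab:compare}
\end{table}

\paragraph{Standard Testing of Quantum Juntas.}
Adapting the Fourier sampling tester of At{\i}c{\i} and Servedio \cite{AS07},
Wang \cite{Wan11} draws Pauli samples and accepts if together they involve at
most $k$ qubits. By the analysis in \cite{MdW16}, $O(k/\epsilon^2)$ samples
suffice. Our algorithm is Wang's, with permission to discard $k$ samples.
Chen, Nadimpalli and Yuen \cite{CNY23} obtained
$\widetilde O(\sqrt k/\epsilon)$ queries using $U^\dagger$. Bao, Gao and Yao
\cite{BGY26} gave tight bounds with and without $U^\dagger$, also by viewing
the task as a question about random sets.

\paragraph{Tolerant Testing of Quantum Juntas.}
The proof in \cite{CLL24} adapts the classical argument of Blais et al.\
\cite{BCE19}. Arunachalam, Dutt and Escudero Guti\'errez \cite{ADE24} gave a
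Pauli sampling tester whose cost is exponential in $k$. The simplest earlier
approach to this problem that we know is that of Bao, Liu, Yao, Ye and Zhang
\cite{BLY26}, whose Boolean version was adapted by Tal and Yuan \cite{TY26}.
They estimate degree-$k$ influences to extract $O(k^2)$ qubits, prove that
restricting to these qubits nearly preserves the distance to the $k$-juntas,
and then run a second stage of estimation. We need neither the extraction nor
the restriction argument, and we never estimate an influence. Their extraction
also uses $\Theta(k\tau^{-2}\log(k/\tau))$ samples at accuracy $\tau$, whereas
Theorem~\ref{thm:CLL} allows no logarithm of the accuracy.

For a different property, Fourier dimension, K.~Chen \cite{Che26} gives an
$\widetilde O(k/\epsilon)$-query tolerant tester with the same kind of decision
rule as ours: it counts the samples outside the best $k$-dimensional subspace.
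Kale and Kallaugher \cite{KK26} treat related junta and dimension problems for
Hamiltonians.

\paragraph{Learning with Discarded Samples.}
The weight argument is borrowed from online learning. It follows the analysis
of the weighted majority algorithm \cite{LW94}, in the form where a learner
splits into weighted copies after a mistake \cite{CFHW96,AL99}. Bounds in the
spirit of Lemma~\ref{lem:cover} are also known for sampled optimization
problems with discarded constraints \cite{CG11,GLS16} and for stable sample
compression \cite{HK20}. Our contribution is the observation that this
elementary argument replaces the dimension reduction in tolerant junta testing,
and removes the logarithmic factors with it.

\subsection{Discussion}

\begin{enumerate}
\item The ratio $8$ in Theorem~\ref{thm:main} is chosen to match
\cite{CLL24}. With other weights, the same argument gives
$O(k/\epsilon_2^2)$ queries for every fixed ratio
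$\epsilon_2/\epsilon_1>\sqrt2$ (Appendix~\ref{app:gap}). It does not reach
ratios close to $1$, because Lemma~\ref{lem:distance} loses a factor $2$.
\item We do not know whether the $O(k/(\epsilon^2\log k))$ bound of
\cite{BGY26} for standard testing without $U^\dagger$ can be matched by a
tolerant tester with a constant ratio.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} turns a unitary into a distribution on sets.
Section~\ref{sec:cover} proves the lemma about random sets, and
Section~\ref{sec:tester} gives the tester and proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\overline T=[n]\setminus T$. Markov's
inequality says that $\Pr[Z\ge z]\le\E[Z]/z$ for a random variable $Z\ge0$ and
$z>0$.

\subsection{Unitary Operators}\label{sec:unitary}

Operators on $n$ qubits carry the \emph{normalized} inner product
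$\langle B,C\rangle=2^{-n}\Tr(B^\dagger C)$. The next two definitions agree
with those of \cite{CLL24}.

\begin{definition}[Quantum $k$-junta]
A \emph{junta on $T\subseteq[n]$} is a unitary $Q\otimes I_{\overline T}$, with
$Q$ acting on the qubits in $T$. A \emph{quantum $k$-junta} is a junta on a set
of size $k$, or equivalently on a set of size at most $k$.
\end{definition}

\begin{definition}[Distance]
For $n$-qubit unitaries $U$ and $V$, let
$\dist(U,V)=\min_\theta\|e^{i\theta}U-V\|_F/\sqrt{2^{n+1}}$, where
$\|\cdot\|_F$ is the Frobenius norm.
\end{definition}

Expanding the square gives
\begin{equation}\label{eq:dist}
\dist(U,V)^2=1-|\langle V,U\rangle|.
\end{equation}

\subsection{Influence of Qubits on Unitaries}

Let $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The
operators $\sigma_x=\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$, for
$x\in\{0,1,2,3\}^n$, form an orthonormal basis. A unitary can thus be written
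$U=\sum_x\widehat U(x)\sigma_x$ with $\sum_x|\widehat U(x)|^2=1$. Let
$\supp(x)=\{i:x_i\ne0\}$. The \emph{influence} \cite{MO10,CNY23} of the qubits
outside $T$ is
\[
\Inf_U[\overline T]=\sum_{x:\,\supp(x)\not\subseteq T}|\widehat U(x)|^2 .
\]
Part (a) of the next lemma appears in \cite{CLL24}, and the polar decomposition
argument for part (b) goes back to Wang \cite{Wan11}; see also \cite{MdW16}.

\begin{lemma}\label{lem:distance}
Let $U$ be an $n$-qubit unitary and let $T\subseteq[n]$.
\begin{enumerate}
\item[(a)] Every junta $V$ on $T$ satisfies
$\Inf_U[\overline T]\le2\,\dist(U,V)^2$.
\item[(b)] Some junta $V$ on $T$ satisfies
$\dist(U,V)^2\le\Inf_U[\overline T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\Inf_U[\overline T]$ and
$U_T=\sum_{\supp(x)\subseteq T}\widehat U(x)\sigma_x$, so that
$\langle U_T,U_T\rangle=1-p$. A junta $V$ on $T$ is a linear combination of the
$\sigma_x$ with $\supp(x)\subseteq T$. By \eqref{eq:dist}, therefore,
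\[
1-\dist(U,V)^2=|\langle V,U_T\rangle| .
\]

(a) By Cauchy--Schwarz, $|\langle V,U_T\rangle|\le\sqrt{1-p}\le1-p/2$.

(b) The partial trace $\Tr_{\overline T}\sigma_x$ vanishes unless
$\supp(x)\subseteq T$. Hence $U_T=M\otimes I_{\overline T}$ with
$M=2^{-|\overline T|}\Tr_{\overline T}U$. This $M$ is an average of diagonal
blocks of $U$, so its operator norm is at most $1$. Take a polar decomposition
$M=QP$, with $Q$ unitary and $0\preceq P\preceq I$. Then
$V=Q\otimes I_{\overline T}$ satisfies
\[
\langle V,U_T\rangle=2^{-|T|}\Tr P\ge2^{-|T|}\Tr P^2
=\langle U_T,U_T\rangle=1-p. \qedhere
\]
\end{proof}

\subsection{Pauli Sampling}

For an operator $B$, let
$|v(B)\rangle=2^{-n/2}\sum_{y\in\{0,1\}^n}(B|y\rangle)\otimes|y\rangle$. The
Choi--Jamio{\l}kowski state $|v(U)\rangle$ is prepared by applying $U$ once to
the first halves of $n$ EPR pairs. Since
$\langle v(B)|v(C)\rangle=\langle B,C\rangle$, the states $|v(\sigma_x)\rangle$
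form an orthonormal basis, the Bell basis. Measuring $|v(U)\rangle$ in this
basis gives $x$ with probability $|\widehat U(x)|^2$. We call the set
$A=\supp(x)$ a \emph{sample from $U$}. A sample costs one query, and
\begin{equation}\label{eq:sample}
\Pr[A\not\subseteq T]=\Inf_U[\overline T]
\qquad\text{for every }T\subseteq[n].
\end{equation}

\section{Covering Random Sets}\label{sec:cover}

Say that a set $T$ \emph{misses} a set $A$ if $A\not\subseteq T$. Suppose that
every fixed small set often misses a random set. We show that even a small set
chosen after seeing the samples is then likely to miss many of them. The bound
does not involve $n$.

\begin{lemma}\label{lem:cover}
Let $A_1,\dots,A_m$ be independent random subsets of $[n]$ such that
$\Pr[A_j\not\subseteq S]\ge\delta$ for every $j$ and every $S\subseteq[n]$ with
$|S|\le k$. Then, for every $r\ge0$,
\[
\Pr\bigl[\text{some $T$ with $|T|\le k$ misses at most $r$ of }
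A_1,\dots,A_m\bigr]\le4^{k+r}(1-\delta/2)^m .
\]
\end{lemma}

\begin{proof}
Read $A_1,\dots,A_m$ in order while keeping a list of weighted sets, with
repetitions allowed. Initially the list holds only $\emptyset$, with weight
$1$. When $A_j$ is read, each entry $S$ that misses $A_j$ \emph{splits}: it is
replaced by the two entries $S$ and $S\cup A_j$, each with a quarter of its
weight. Entries with more than $k$ elements are then deleted. Let $W_j$ be the
total weight after $j$ steps.

\emph{The expected weight is small.}
Condition on $A_1,\dots,A_{j-1}$, which fixes the list before step $j$. Each
entry has at most $k$ elements, so it splits with probability at least
$\delta$. When it does, at least half of its weight is lost. By linearity of
expectation, $\E[W_j]\le(1-\delta/2)\,\E[W_{j-1}]$, and so
$\E[W_m]\le(1-\delta/2)^m$.

\emph{If $T$ exists, the weight is large.}
Suppose that $|T|\le k$ and that $T$ misses at most $r$ of the $A_j$. Follow
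one entry through the process, starting from $\emptyset$. When the current
entry $S$ splits at step $j$, move to $S\cup A_j$ if $A_j\subseteq T$, and to
the new copy of $S$ otherwise. The entry stays inside $T$, so it is never
deleted. There are at most $k$ moves of the first kind, since each enlarges the
entry. There are at most $r$ of the second kind, since each occurs at a step
where $T$ misses $A_j$. Hence $W_m\ge4^{-(k+r)}$.

Markov's inequality for $W_m$ now gives the lemma.
\end{proof}

\section{Tolerant Quantum Junta Tester}\label{sec:tester}

Algorithm~\ref{alg:tester} is the whole tester.

\begin{algorithm}[ht]
\caption{Tolerant Quantum Junta Tester}\label{alg:tester}
\KwIn{Oracle access to $U$, parameters $k$ and $\epsilon$.}
\KwOut{Accept or reject.}
\BlankLine
Draw $m=\lceil8k/\epsilon^2\rceil$ independent samples $A_1,\dots,A_m$
from $U$.

Accept if some $T\subseteq[n]$ with $|T|\le k$ misses $A_j$ for at most $k$
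indices $j$. Otherwise reject.
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The algorithm makes $m$ non-adaptive queries, all of them to $U$.

Suppose that $U$ is $\epsilon/8$-close to a junta on a set $T$ with $|T|\le k$.
By \eqref{eq:sample} and Lemma~\ref{lem:distance}(a), $T$ misses each sample
with probability at most $\epsilon^2/32$. The algorithm can reject only if $T$
misses at least $k+1$ samples. By Markov's inequality,
\[
\Pr[\text{reject}]\le\frac{m\epsilon^2}{32(k+1)}
\le\frac{8k+1}{32(k+1)}<\frac14 .
\]

Suppose instead that $U$ is $\epsilon$-far from every quantum $k$-junta. By
\eqref{eq:sample} and Lemma~\ref{lem:distance}(b), every set of size at most
$k$ misses each sample with probability greater than $\epsilon^2$.
Lemma~\ref{lem:cover}, with $\delta=\epsilon^2$ and $r=k$, gives
\[
\Pr[\text{accept}]\le16^k\,e^{-\epsilon^2m/2}
\le\Bigl(\frac{16}{e^4}\Bigr)^k<\frac13 .
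\]
This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:CLL}. \qed

\begin{thebibliography}{CFHW96}
\small

\bibitem[ADE24]{ADE24}
S.~Arunachalam, A.~Dutt, and F.~Escudero Guti\'errez.
Testing and learning structured quantum Hamiltonians.
arXiv:2411.00082, 2024.

\bibitem[AL99]{AL99}
P.~Auer and P.~M. Long.
Structural results about on-line learning models with and without queries.
\emph{Machine Learning}, 36, 1999.

\bibitem[AS07]{AS07}
A.~At{\i}c{\i} and R.~A. Servedio.
Quantum algorithms for learning and testing juntas.
\emph{Quantum Information Processing}, 6(5), 2007.

\bibitem[BCE+19]{BCE19}
E.~Blais, C.~L. Canonne, T.~Eden, A.~Levi, and D.~Ron.
Tolerant junta testing and the connection to submodular optimization and
function isomorphism.
\emph{ACM Transactions on Computation Theory}, 11(4), 2019.

\bibitem[BGY26]{BGY26}
J.~Bao, M.~Gao, and P.~Yao.
Optimal quantum junta testing.
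arXiv:2609.37926, 2026.

\bibitem[BLY+26]{BLY26}
Z.~Bao, Y.~Liu, P.~Yao, Z.~Ye, and J.~Zhang.
Efficient non-adaptive quantum algorithms for tolerant junta testing.
In \emph{SOSA}, 2026. arXiv:2508.17306.

\bibitem[CFHW96]{CFHW96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth.
On-line prediction and conversion strategies.
\emph{Machine Learning}, 25, 1996.

\bibitem[CG11]{CG11}
M.~C. Campi and S.~Garatti.
A sampling-and-discarding approach to chance-constrained optimization:
feasibility and optimality.
\emph{Journal of Optimization Theory and Applications}, 148, 2011.

\bibitem[Che26]{Che26}
K.~Chen.
Exponential quantum advantage in testing Fourier dimensionality.
arXiv:2609.25816, 2026.

\bibitem[CLL24]{CLL24}
Z.~Chen, L.~Li, and J.~Luo.
Tolerant quantum junta testing.
arXiv:2411.02244, 2024.

\bibitem[CNY23]{CNY23}
T.~Chen, S.~Nadimpalli, and H.~Yuen.
Testing and learning quantum juntas nearly optimally.
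In \emph{SODA}, 2023. arXiv:2207.05898.

\bibitem[GLS16]{GLS16}
B.~G\"artner, J.~Lengler, and M.~Szedl\'ak.
Random sampling with removal.
In \emph{SoCG}, LIPIcs 51, 40:1--40:16, 2016.

\bibitem[HK20]{HK20}
S.~Hanneke and A.~Kontorovich.
Stable sample compression schemes: new applications and an optimal SVM margin
bound. arXiv:2011.04586, 2020.

\bibitem[KK26]{KK26}
A.~Kale and J.~Kallaugher.
Hamiltonian property testing via block encoding.
arXiv:2612.41431, 2026.

\bibitem[LW94]{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2), 1994.

\bibitem[MdW16]{MdW16}
A.~Montanaro and R.~de~Wolf.
A survey of quantum property testing.
\emph{Theory of Computing, Graduate Surveys}, 7, 2016. arXiv:1310.2035.

\bibitem[MO10]{MO10}
A.~Montanaro and T.~J. Osborne.
Quantum boolean functions.
\emph{Chicago Journal of Theoretical Computer Science}, 2010.

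\bibitem[PRR06]{PRR06}
M.~Parnas, D.~Ron, and R.~Rubinfeld.
Tolerant property testing and distance approximation.
\emph{Journal of Computer and System Sciences}, 72(6), 2006.

\bibitem[TY26]{TY26}
A.~Tal and W.~Yuan.
Quantum advantage in tolerant junta testing.
arXiv:2606.23194, 2026.

\bibitem[Wan11]{Wan11}
G.~Wang.
Property testing of unitary operators.
\emph{Physical Review A}, 84:052328, 2011. arXiv:1110.1133.

\end{thebibliography}

\appendix
\section{Smaller Gaps}\label{app:gap}

This appendix is not needed for Theorems~\ref{thm:CLL} and~\ref{thm:main}. It
shows that the same argument also improves the constant-gap theorem for
unitaries in \cite{BLY26}, in both the ratio and the number of queries.

\begin{proposition}
Let $0<\sqrt2\,\epsilon_1<\epsilon_2<1$ and
$t=(1-2\epsilon_1^2/\epsilon_2^2)/8$. Quantum $k$-juntas have an
$(\epsilon_1,\epsilon_2)$ tolerant tester that makes
\[
m=\Bigl\lceil\frac{k\ln(1/t)+1}{t^2\epsilon_2^2}\Bigr\rceil
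\]
non-adaptive queries to $U$ and none to $U^\dagger$.
\end{proposition}

\begin{proof}
Note that $0<t<1/8$. Put $\delta=\epsilon_2^2$ and $r=(1-4t)\delta m$. Draw $m$
samples, and accept if some set of size at most $k$ misses at most $r$ of them.

Suppose that $U$ is $\epsilon_1$-close to a junta on $T$, with $|T|\le k$. By
Lemma~\ref{lem:distance}(a), the number of samples missed by $T$ is binomial
with mean at most $2\epsilon_1^2m=(1-8t)\delta m$, and so with variance at most
$\delta m$. By Chebyshev's inequality, it exceeds $r$ with probability at most
$\delta m/(4t\delta m)^2\le1/16$.

Suppose that $U$ is $\epsilon_2$-far from every quantum $k$-junta. By
Lemma~\ref{lem:distance}(b), the samples satisfy the hypothesis of
Lemma~\ref{lem:cover}. Repeat its proof, but at each split give $S$ a fraction
$1-t$ of the weight and $S\cup A_j$ a fraction $t^2$. A split now loses at
least a fraction $t-t^2$ of the weight, so
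$\E[W_m]\le e^{-(t-t^2)\delta m}$. Acceptance implies
$W_m\ge t^{2k}(1-t)^r\ge t^{2k}e^{-(t+t^2)r}$, where we used
$-\ln(1-t)\le t+t^2$ for $0\le t\le1/2$. Since
$(t+t^2)(1-4t)-(t-t^2)\le-2t^2$, Markov's inequality gives
\[
\Pr[\text{accept}]\le t^{-2k}e^{-2t^2\delta m}\le e^{-2}<\frac13. \qedhere
\]
\end{proof}

\end{document}
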